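# Second-Moment PAC-Bayes Bounds for Off-Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes bounds for off-policy learning (OPL) use a variance proxy that is linear in the learned policy $\pi$, although the second moment of inverse propensity scoring (IPS) is quadratic in $\pi$. Aouali et al. (2023) left open whether $\pi$ can be replaced by $\pi^2$ in their two-sided bound. We settle this question. For Gaussian posteriors with a given covariance, any prior and any parametrization of the hypotheses, $\pi$ can be replaced by $\pi^2\log(e/\pi)$, up to absolute constants. The logarithm is necessary for every estimator. The result is an instance of a general bound that contains the original theorem, and it extends to logarithmic smoothing, the sharpest PAC-Bayes approach to OPL that we know of. With $K$ uniformly logged actions, the factor that multiplies the true second moment has order $1$ for mixed-logit policies, $\log K$ for Gaussian posteriors with a given covariance, $\log^2K$ for all Gaussian posteriors, and $K$ for arbitrary posteriors. All four orders are optimal.

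## 1. Introduction

In an off-policy contextual bandit, a new policy is learned from data logged by an earlier one. PAC-Bayes theory gives bounds on its risk that hold for all posteriors at once and can be optimized directly (London & Sandler, 2019; Sakhi et al., 2023). Aouali et al. (2023) proved a two-sided bound of this kind for exponentially smoothed IPS, without assuming bounded importance weights. Sharper guarantees followed from implicit exploration (Gabbianelli et al., 2024) and logarithmic smoothing (Sakhi et al., 2024; Haddouche & Sakhi, 2026).

These bounds measure variance through $\pi/\pi_0^2$, or a truncation of it, where $\pi_0$ is the logging policy. The squared importance weight is $\pi^2/\pi_0^2$. The gap is large: at $\pi=\pi_0$, the first quantity has mean $K$ and the second equals $1$. Aouali et al. (2023, Section 5.3) point out this shortcoming and leave its removal to future work. We determine how much of it can be removed.

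Section 2 recalls the setting and the known bounds. Section 3 introduces our tool, the unbiased simulation of propensities from posterior draws. Section 4 states the generalization bounds, and Section 5 discusses them. Section 6 gives matching lower bounds. Appendix A reviews related work, and Appendices B to D contain the proofs.

## 2. Background

The logged data are $n$ i.i.d. triples $z_i=(x_i,a_i,c_i)$. The context is $x_i\sim\nu$, the action is $a_i\sim\pi_0(\cdot|x_i)$ in $[K]$, and the cost $c_i\in[-1,0]$ has conditional mean $c(x_i,a_i)$. The policy $\pi_0$ is known and positive, with no lower bound assumed. All spaces are standard Borel, and probabilities are completed. The risk and its exponentially smoothed estimator are
$$R(\pi)=\mathbb E_{x\sim\nu,\,a\sim\pi(\cdot|x)}[c(x,a)],\qquad \hat R_n^\alpha(\pi)=\frac1n\sum_{i=1}^n\frac{\pi(a_i|x_i)}{\pi_0(a_i|x_i)^\alpha}c_i,\quad\alpha\in[0,1].$$
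Standard IPS is the case $\alpha=1$.

Let $\mathcal H$ be a space of hypotheses mapping contexts to actions, with $(h,x)\mapsto h(x)$ measurable. A posterior $Q$ on $\mathcal H$ defines the policy $\pi_Q(a|x)=Q(h(x)=a)$. Fix a prior $P$ and write $\mathrm{KL}(Q)=D_{\rm KL}(Q\|P)$. Two families are standard. *Gaussian policies* take $h_\theta(x)=\arg\max_a\phi(x)^\top\theta_a$ with $\theta\sim\mathcal N(\mu,\sigma^2I)$. *Mixed-logit policies* also add independent standard Gumbel noise to each score.

For a function $J(x,a)\ge0$, define
$$\bar V_n^\alpha[J]=\frac1n\sum_{i=1}^n\left(\mathbb E_{a\sim\pi_0(\cdot|x_i)}\Big[\frac{J(x_i,a)}{\pi_0(a|x_i)^{2\alpha}}\Big]+\frac{J(x_i,a_i)\,c_i^2}{\pi_0(a_i|x_i)^{2\alpha}}\right).$$
Also let
$$B_n^\alpha(\pi)=1-\frac1n\sum_{i=1}^n\mathbb E_{a\sim\pi(\cdot|x_i)}\big[\pi_0(a|x_i)^{1-\alpha}\big],\qquad \mathrm{kl}_1(Q)=\mathrm{KL}(Q)+\log\frac{4\sqrt n}\delta .$$
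Theorem 4.1 of Aouali et al. (2023) states that, for fixed $\lambda>0$, with probability at least $1-\delta$ every $Q$ satisfies
$$|R(\pi_Q)-\hat R_n^\alpha(\pi_Q)|\le\sqrt{\frac{\mathrm{kl}_1(Q)}{2n}}+B_n^\alpha(\pi_Q)+\frac{\mathrm{KL}(Q)+\log\frac4\delta}{n\lambda}+\frac\lambda2\bar V_n^\alpha[\pi_Q].\tag1$$
The open problem is to obtain $\bar V_n^\alpha[\pi_Q^2]$ in the last term.

The sharpest later bound is due to Sakhi et al. (2024, Propositions 10 and 11). With $\psi_\lambda(t)=(1-e^{-\lambda t})/\lambda$, it reads
$$R(\pi_Q)\le\psi_\lambda\left(-\frac1n\sum_{i=1}^n\frac{\pi_Q(a_i|x_i)}\lambda\log\Big(1+\frac{\lambda|c_i|}{\pi_0(a_i|x_i)}\Big)+\frac{\mathrm{KL}(Q)+\log\frac1\delta}{n\lambda}\right).\tag2$$
Its oracle inequality has the variance term $\mathbb E[\pi_Qc^2/(\pi_0^2+\lambda|c|\pi_0)]$, which is again linear in $\pi_Q$. In expectations of this kind, $(x,a,c)$ is a logged triple and policies are evaluated at $(a|x)$.

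## 3. Simulating the Propensities

The proof of (1) represents $p=\pi_Q(a|x)$ by the indicator $\mathbb I\{h(x)=a\}$ of one posterior draw, whose second moment is $p$. Several draws give better estimates of $p$, but each draw costs $\mathrm{KL}(Q)$. The following definition records this trade-off.

**Definition 3.1.** Fix integers $m\ge0$ and $s\ge1$. Let $\mathbb E_Q$ denote expectation over a *pilot* $\omega\sim Q^{\otimes m}$ and further independent draws $h_1,h_2,\ldots\sim Q$. A *simulator* consists of two measurable rules, which depend neither on $Q$ nor on the logged data:

- a *budget* $N=N(\omega,x,a)\in\{s,s+1,\dots\}$;
- an *estimate* $M=M(\omega,h_1,\dots,h_N,x,a)\in[0,1]$.

It is *unbiased on a family* $\mathcal Q$ if $\mathbb E_Q[M]=\pi_Q(a|x)$ for all $Q\in\mathcal Q$ and all $(x,a)$. It is *plain* if $m=0$ and $N\equiv s$. Its *cost* is
$$J_Q(x,a)=\mathbb E_Q[NM^2].$$

**Proposition 3.2.** Write $p=\pi_Q(a|x)$. For every $s\ge1$, the following families have unbiased simulators with the stated costs.

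**(a) All posteriors.** A plain simulator has $J_Q=sp^2+p(1-p)$.

**(b) Mixed-logit posteriors.** A plain simulator has $J_Q\le\big(s-1+e^{2\sigma^2\|\phi(x)\|^2}\big)p^2$.

**(c) Gaussian posteriors with a given covariance.** Let $(h_\theta)_{\theta\in\mathbb R^D}$ be any measurable parametrization. Fix $\Sigma\succ0$ and let $\mathcal Q=\{\mathcal N(\mu,\Sigma):\mu\in\mathbb R^D\}$. A simulator with $m=2$ has
$$J_Q\le\big(5s+11\log(1/p)\big)\,p^2 .$$
There is also a plain simulator with $J_Q\le s\,p^{2s/(s+1)}$.

**(d) All Gaussian posteriors.** In the setting of (c), let $\mathcal Q$ contain all Gaussian laws on $\mathbb R^D$. For any fixed measurable $q=q(x,a)\in(0,1]$, a simulator with $m=0$ has
$$J_Q\le7sp^2+35\,p(p+q)\log^2(e^2/q).$$

Parts (c) and (d) do not depend on $D$ and require no regularity of $\theta\mapsto h_\theta$. For example, they apply to neural networks with Gaussian weights.

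## 4. PAC-Bayes Analysis for Off-Policy Learning

### 4.1 Main Result

The cost of any unbiased simulator can take the place of $\pi_Q$ in (1).

**Theorem 4.1.** Fix $\lambda>0$, $n\ge1$, $\delta\in(0,1)$, $\alpha\in[0,1]$, a prior $P$, and a simulator that is unbiased on $\mathcal Q$. Put $\beta=1$ if the simulator is plain and $\beta=1-1/e$ otherwise. With probability at least $1-\delta$, every $Q\in\mathcal Q$ satisfies
$$|R(\pi_Q)-\hat R_n^\alpha(\pi_Q)|\le\sqrt{\frac{\mathrm{kl}_1(Q)}{2n}}+B_n^\alpha(\pi_Q)+\frac{\mathrm{kl}_2(Q)}{n\lambda}+\frac{\lambda}{2\beta^2}\bar V_n^\alpha[J_Q],$$
where
$$\mathrm{kl}_2(Q)=\Big(1+\frac ms\Big)\mathrm{KL}(Q)+\frac1s\log\frac4\delta .$$

Simulator (a) with $s=1$ gives exactly (1). Simulator (c) with $s=1$ gives, simultaneously for all $Q=\mathcal N(\mu,\Sigma)$ with $\mu\in\mathbb R^D$,
$$|R(\pi_Q)-\hat R_n^\alpha(\pi_Q)|\le\sqrt{\frac{\mathrm{kl}_1(Q)}{2n}}+B_n^\alpha(\pi_Q)+\frac{3\,\mathrm{KL}(Q)+\log\frac4\delta}{n\lambda}+14\lambda\,\bar V_n^\alpha\Big[\pi_Q^2\log\frac e{\pi_Q}\Big].\tag3$$

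Since $p^2\log(e/p)\le p$, the bound (3) never exceeds an absolute constant times (1). The ratio of the two proxies is $p\log(e/p)$, which tends to zero with $p$. No simulation is needed to evaluate (3), as it uses the same propensities as (1).

When constants matter, the plain simulator in (c) is useful. With $s=2$, it replaces $\pi_Q$ in (1) by $2\pi_Q^{4/3}$ at no other cost, and this is smaller wherever $\pi_Q<1/8$.

### 4.2 Logarithmic Smoothing

The same idea improves (2). Let $N_i,M_i$ be the budget and the estimate at $(x_i,a_i)$, and define
$$\tilde R_n^\lambda(Q)=-\frac1n\sum_{i=1}^n\mathbb E_Q\left[\frac1{\lambda N_i}\log\Big(1+\frac{\lambda N_iM_i|c_i|}{\pi_0(a_i|x_i)}\Big)\right].$$

**Theorem 4.2.** In the setting of Theorem 4.1, with probability at least $1-\delta$, every $Q\in\mathcal Q$ satisfies
$$-\frac{\mathrm{kl}_3(Q)}{n\lambda}\le\tilde R_n^\lambda(Q)-R(\pi_Q)\le\lambda\tilde V_\lambda(Q)+\frac{\mathrm{kl}_3(Q)}{n\lambda}.$$
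Here $\mathrm{kl}_3(Q)=(1+\frac ms)\mathrm{KL}(Q)+\frac1s\log\frac{2e\sqrt n}\delta$ and
$$\tilde V_\lambda(Q)=\mathbb E\,\mathbb E_Q\Big[\frac{NM^2c^2}{\pi_0^2+\lambda NM|c|\pi_0}\Big]\le\mathbb E\Big[\frac{J_Q\,c^2}{\pi_0^2}\Big].$$
For plain simulators, the factor $e\sqrt n$ can be deleted.

Simulator (a) with $s=1$ recovers the estimator in (2) and its variance term.

### 4.3 Adaptive Tuning and an Oracle Inequality

Let $w=\pi_Q/\pi_0$, and let $V(Q)=\mathbb E[w^2c^2]$ be the true second moment of IPS. Define $W(Q)$ as follows.

| Family $\mathcal Q$ | $W(Q)$ |
|---|---|
| (a) all posteriors | $\mathbb E[wc^2/\pi_0]$ |
| (b) mixed-logit, $\sigma\sup_x\lVert\phi(x)\rVert\le1$ | $\mathbb E[w^2c^2]$ |
| (c) Gaussian, given covariance | $\mathbb E[w^2c^2\log(e/\pi_Q)]$ |
| (d) all Gaussian | $\mathbb E[(w^2+w)c^2\log^2(e/\pi_0)]$ |

Use the simulators of Proposition 3.2, with $m=2$ in (c) and $q=\pi_0$ in (d). Let $\mathcal G$ be the set of pairs $(\lambda,s)=(2^{-i},2^j)$ with $0\le j\le i\le\lceil\log_2n\rceil$. With $\delta/n^2$ in place of $\delta$ in $\mathrm{kl}_3$, define the empirical certificate
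$$U(Q)=\min\Big\{0,\ \min_{(\lambda,s)\in\mathcal G}\Big(\tilde R_n^\lambda(Q)+\frac{\mathrm{kl}_3(Q)}{n\lambda}\Big)\Big\}.$$

**Corollary 4.3.** Let $L=\log(en/\delta)$ and $\kappa(Q)=1+\mathrm{KL}(Q)$. For each of the four families, with probability at least $1-\delta$, every $Q\in\mathcal Q$ satisfies
$$0\le U(Q)-R(\pi_Q)\le\varepsilon_n(Q):=C\left(\sqrt{\frac{\kappa(Q)W(Q)}n}+\sqrt{\frac{L\,V(Q)}n}+\frac{\kappa(Q)+L}n\right),$$
where $C$ is an absolute constant. On the same event, any minimizer $\hat Q$ of $U$ over $\mathcal Q$ satisfies
$$R(\pi_{\hat Q})\le\inf_{Q\in\mathcal Q}\{R(\pi_Q)+\varepsilon_n(Q)\}.$$

Applying the corollary to the costs $-1-c$ gives an empirical lower certificate, with $(1+c)^2$ in place of $c^2$ in its accuracy. The scale $\sigma$ of a Gaussian policy can also be learned while keeping a single logarithm (Appendix C.5).

## 5. Discussion

### 5.1 Interpretation and Comparison to Related Work

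**Sample complexity.** Take the example of Aouali et al. (2023): uniform logging, $P=\mathcal N(\mu_0,I)$, and a comparator $Q_*=\mathcal N(\mu_*,I)$ with weights $w_*$. Since $w^2\log(1/w)\le1$ and $\mathbb E[w_*^2]\ge1$, we have $W(Q_*)\le2\,\mathbb E[w_*^2]\log(eK)$. By Corollary 4.3, excess risk $\epsilon\le1$ is reached once
$$n\gtrsim\frac{\mathbb E[w_*^2]\,\big((1+\|\mu_*-\mu_0\|^2)\log(eK)+L\big)}{\epsilon^2}.$$
For costs of constant order, the guarantees of Gabbianelli et al. (2024) and Sakhi et al. (2024) require $n\gtrsim K(\|\mu_*-\mu_0\|^2+\log\frac1\delta)/\epsilon^2$, however small the weights are. Since $W(Q_*)\le K$ also holds, our factor on the KL term is never of larger order than theirs.

**An exponential separation.** Let $K$ be even and $\theta=(\theta_0,\dots,\theta_K)$. Let $h_\theta$ choose the action with the largest $\theta_a$ in the first half of $[K]$ if $\theta_0>0$, and in the second half otherwise. Take $P=\mathcal N(0,I)$ and $\pi_0=\pi_P$, which is uniform. Let $Q$ shift $\theta_0$ by one, so that $\mathrm{KL}(Q)=1/2$ and $w\le2$. For fixed $\delta$, the three bounds behave as follows.

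- The bound (1) is at least $1-t+t\sqrt{K/n}$, where $t=K^{\alpha-1}$. It is therefore at least $1$ for every $\alpha$ and $\lambda$ when $n\le K$.
- With $y=(1+\lambda K)e^{-K/(4n)}$, the reward certified by (2) is at most $(y^{2/K}-1)/\lambda\le2(y-1)/(K\lambda)\le2e^{-K/(4n)}$, for every $\lambda$.
- The bound (3), with $\alpha=1$ and $\lambda=(n\log K)^{-1/2}$, is $O\big(\sqrt{\log(Kn)/n}\big)$.

The sample size needed for an informative certificate thus falls from order $K$ to order $\log K$.

**Arbitrary posteriors.** There is also a gain in family (a). In Corollary 4.3, the confidence term $L$ multiplies the true second moment $V$. In (1) and (2) it is paired with the linear proxy.

### 5.2 Technical Challenges

A plain simulator can be handled by the usual change of measure on $\mathcal H^s$. However, the best budget in (c) is of order $\log(1/\pi_Q(a|x))$, which causes two difficulties.

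First, the budget varies with $(x,a)$. Treating each budget separately would charge $\mathrm{KL}(Q)$ once per budget, while using the largest budget everywhere would inflate the cost of likely actions. We show that all budgets together cost a single $\mathrm{KL}(Q)$.

Second, the best budget depends on $Q$, which is chosen after seeing the data. We estimate it from a pilot. Two draws suffice for all pairs $(x,a)$ at once, and they cost $2\,\mathrm{KL}(Q)/s$.

### 5.3 Sketch of Proof for Theorem 4.1

Suppose first that the sample is a Poisson process. Its parts $S_k$ with budget $k$ are then independent. A change of measure bounds the deviation on $S_k$ in terms of the information that $k$ posterior draws carry about it. The key inequality is
$$\sum_{k\ge s}\frac1k\,I(S_k;h_1,\dots,h_k\mid\omega,S_s,\dots,S_{k-1})\le\mathbb E[\mathrm{KL}(Q)],$$
which follows from exchangeability and a telescoping sum. Jensen's inequality transfers the result to the actual sample, conditionally on the contexts, and introduces the factor $\beta$. The context and bias terms are treated as in Aouali et al. (2023).

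## 6. Lower Bounds

Take a single context, $\phi=1$ and $K=2k$ actions. Let $h_\theta=\arg\max_a\theta_a$ and $P=\mathcal N(0,I_K)$, with Gumbel noise added for family (b). The logging policy $\pi_0=\pi_P$ is uniform. In (c), take $\Sigma=I_K$. For families (a), (b), (c) and (d), set respectively
$$\Gamma=k,\qquad\Gamma=1,\qquad\Gamma=\log k,\qquad\Gamma=\log^2k .$$

**Theorem 6.1.** There is an absolute constant $k_0$ such that the following holds for $n\ge k\ge k_0$. Each family contains a finite set $\mathcal Q_0$ whose members satisfy $w\le2$ and $\mathrm{KL}(Q)\le2k/\Gamma$. For every estimator $\hat R(Q)$, there is a cost distribution under which
$$\Pr\left(\max_{Q\in\mathcal Q_0}|\hat R(Q)-R(\pi_Q)|\ge\frac1{64}\sqrt{\frac kn}\right)\ge\frac12 .$$

On $\mathcal Q_0$ we have $V(Q)\le2$, so this error is at least $\frac1{128}\sqrt{\Gamma\,\mathrm{KL}(Q)V(Q)/n}$. We also have $W(Q)=O(\Gamma)$ and $\kappa(Q)W(Q)=O(k)$. Hence the leading term of Corollary 4.3 is attained in all four families.

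In particular, (1) with $\pi_Q^2$ in place of $\pi_Q$ is false for Gaussian policies, even with larger constants. For $n=k$, $\alpha=1$, $\delta=1/4$ and $\lambda=(\log k)^{-1/2}$, it would bound the error on $\mathcal Q_0$ by $O((\log k)^{-1/2})$, contradicting Theorem 6.1.

## 7. Conclusion

The linear variance proxy of PAC-Bayes bounds for OPL is unavoidable for arbitrary posteriors, but it can be replaced for the families used in practice. Mixed-logit policies admit the true second moment. Gaussian policies admit it up to one logarithm, which is necessary. Our lower bounds concern uniform two-sided risk estimation, and we do not claim that the logarithms are necessary for excess risk alone. We have not optimized the constants or evaluated the bounds experimentally.

## Organization of the Supplementary Material

Appendix A credits earlier results and techniques. Appendix B proves Proposition 3.2, Appendix C proves the results of Section 4, and Appendix D proves Theorem 6.1.

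## A. Related Work

### A.1 Off-Policy Learning

Bounds with the true second moment or variance are known when complexity is measured by a cardinality or a covering number (Swaminathan & Joachims, 2015; Sakhi et al., 2024; Ryu et al., 2025). They do not give a dimension-free KL term. Haddouche & Sakhi (2026) add a baseline correction to logarithmic smoothing, and their variance term still contains $\mathbb E[\pi_Qc^2/\pi_0^2]$.

The closest result is Theorem 1 of Aouali et al. (2024); see also Aouali (2026). It allows stochastic hypotheses $\pi_\theta$ and has the proxy $\mathbb E_{\theta\sim Q}[\pi_\theta^2]$, which they specialize to $\pi_Q$ for deterministic hypotheses. For plain simulators, Theorem 4.1 is a bound of this type on $\mathcal H^s$. In particular, case (b) with $s=1$ follows from their theorem and Gaussian concentration. Our main contributions are the Gaussian cases, the inequality for variable budgets, and the lower bounds.

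### A.2 Techniques

Averaging several posterior draws goes back to margin theory (Schapire et al., 1998; Langford et al., 2001). Weighting a second moment by the computational budget is standard in simulation (Glynn & Whitt, 1992). The estimate in (c) is the classical unbiased estimator of a Gaussian probability (Kolmogorov, 1950). The functions $p^2\log(1/p)$ and $p^2\log^2(1/p)$ are familiar from the level-1 and level-2 inequalities (O'Donnell, 2014).

Lemma C.1 is an exchangeable analogue of the converse for priority encoding and multilevel diversity coding (Albanese et al., 1996; Yeung & Zhang, 1999). Poissonization through Jensen's inequality is a standard device (van der Vaart & Wellner, 1996). The logarithmic test function is that of Sakhi et al. (2024).

## B. Proofs for the Simulators

Let $\xi$ be a standard Gaussian vector, $T_\tau f(y)=\mathbb E f(\tau y+\sqrt{1-\tau^2}\,\xi)$, and $\|f\|_r=(\mathbb E f(\xi)^r)^{1/r}$. For bounded $f\ge0$, we use hypercontractivity (Nelson, 1973) and its reverse form (Borell, 1982):
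$$\|T_\tau f\|_2\le\|f\|_{1+\tau^2}\quad(0\le\tau\le1),\qquad \exp\big(\mathbb E\log T_\tau f(\xi)\big)\ge\|f\|_{1-\tau^2}\quad(0<\tau<1).\tag4$$
Fix $(x,a)$ throughout.

### B.1 Parts (a) and (b)

For (a), take $M=\frac1s\sum_{j\le s}\mathbb I\{h_j(x)=a\}$. Then $\mathbb E_QM=p$ and $s\,\mathbb E_QM^2=sp^2+p(1-p)$.

For (b), let $\pi^{\rm sof}_\theta(a|x)$ be the softmax of the scores $\phi(x)^\top\theta_{a'}$. By the Gumbel-max identity, its mean under $Q$ is $p$. Let $M$ be its average over $s$ draws, so that $J_Q=(s-1)p^2+\mathbb E_Q[\pi^{\rm sof}_\theta(a|x)^2]$.

The function $F(\xi)=\log\pi^{\rm sof}_{\mu+\sigma\xi}(a|x)$ satisfies $\|\nabla F\|^2\le v:=2\sigma^2\|\phi(x)\|^2$. The Gaussian logarithmic Sobolev inequality, $\mathrm{Ent}(f^2)\le2\,\mathbb E\|\nabla f\|^2$ (Gross, 1975), applied to $f=e^{tF/2}$ gives Herbst's inequality
$$\frac d{dt}\Big(\frac1t\log\mathbb Ee^{tF}\Big)\le\frac v2 .$$
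Integrating over $[1,2]$ yields $\mathbb Ee^{2F}\le e^vp^2$. ∎

### B.2 Part (c)

A linear change of variables reduces to $\Sigma=I$. Let $A=\{\theta:h_\theta(x)=a\}$. If $A$ is Lebesgue-null, then $p=0$ for every $\mu$, and we take $N=s$ and $M=0$. Assume otherwise.

For $k$ draws with mean $\bar\theta_k$, define
$$M_k=\Pr\nolimits_\xi\big(\bar\theta_k+\sqrt{1-1/k}\,\xi\in A\big).$$
Under $Q$, this has the law of $T_{1/\sqrt k}f(\xi)$ with $f=\mathbb I_{A-\mu}$. Put $\ell=\log(1/p)$. By (4),
$$\mathbb E_QM_k=p,\qquad\mathbb E_QM_k^2\le p^{2k/(k+1)}=p^2e^{2\ell/(k+1)},\qquad\mathbb E_Q\log(1/M_2)\le2\ell.\tag5$$
Taking $M=M_s$ gives the plain simulator.

For the other simulator, compute $M_2(\omega)>0$ from the two pilot draws and put $\hat\ell=\log(1/M_2(\omega))$. Let $N=s+\lceil2\hat\ell\rceil$, and let $M=M_N$ be computed from fresh draws. It is unbiased conditionally on $\omega$.

Set $u=(N+1)/2$, so that $1+\hat\ell\le u\le1+\hat\ell+s/2$. Concavity gives $y^{1/u}\le1+(y-1)/u$ for $y\ge0$. Together with (5), this yields
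$$\mathbb E_Q[NM^2\mid\omega]\le2u\,p^2e^{\ell/u}=2e\,p^2\,u\,(e^{\ell-u})^{1/u}\le2e\,p^2\big(u-1+e^{\ell-u}\big).$$
By (5) again, $\mathbb E_Q[u-1]\le s/2+2\ell$ and $\mathbb E_Qe^{\ell-u}\le\mathbb E_Q[M_2(\omega)]/(ep)=1/e$. Therefore
$$J_Q\le(es+4e\ell+2)\,p^2\le(5s+11\ell)\,p^2.\qquad∎$$

### B.3 Part (d)

Let $\ell_q=\log(e^2/q)\ge2$, and let $N$ be the least even integer that is at least $\max(s,4\ell_q^2)$. Then $16\le N\le s+5\ell_q^2$. For draws $\theta^{(1)},\dots,\theta^{(N)}$ and signs $\epsilon\in\{\pm1\}^{N/2}$, define
$$X_\epsilon=\bar\theta_N+\frac{\sqrt{N-1}}N\sum_{j=1}^{N/2}\epsilon_j\big(\theta^{(2j-1)}-\theta^{(2j)}\big).$$
Let $M$ be the fraction of sign vectors with $X_\epsilon\in A$. If $Q=\mathcal N(\mu,\Sigma)$, then each $X_\epsilon$ has law $Q$, so $M$ is unbiased.

The pair $(X_\epsilon,X_{\epsilon'})$ is jointly Gaussian with cross-covariance $\rho\Sigma$, where
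$$\rho=\frac1N+\Big(1-\frac1N\Big)\frac2N\sum_j\epsilon_j\epsilon'_j .$$
Let $f(y)=\mathbb I_A(\mu+\Sigma^{1/2}y)$. Let $f^*=f$ if $\rho\ge0$ and $f^*=f(-\,\cdot)$ otherwise. By Cauchy–Schwarz and (4),
$$\Pr(X_\epsilon\in A,\,X_{\epsilon'}\in A)=\mathbb E\big[T_{\sqrt{|\rho|}}f\cdot T_{\sqrt{|\rho|}}f^*\big]\le p^{2/(1+|\rho|)}.$$
With $\bar p=\max(p,e^{-\sqrt N/2})$, we have
$$p^{2/(1+|\rho|)}\le p\,\bar p^{(1-|\rho|)/(1+|\rho|)}\le p\,\bar p^{\,1-2|\rho|}\le p\,\bar p\,e^{\sqrt N|\rho|}.$$
For independent uniform $\epsilon,\epsilon'$, Hoeffding's lemma gives $\mathbb Ee^{\sqrt N|\rho|}\le2e^{1+1/\sqrt N}\le7$. Hence
$$J_Q\le7p\big(Np+Ne^{-\sqrt N/2}\big).$$
The function $t\mapsto te^{-\sqrt t/2}$ decreases on $[16,\infty)$, so $Ne^{-\sqrt N/2}\le4\ell_q^2e^{-\ell_q}\le q\ell_q^2$. Combining this with $N\le s+5\ell_q^2$ proves the claim. ∎

## C. Proofs for Off-Policy Learning

### C.1 A PAC-Bayes Inequality with Variable Budgets

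We write $h_{1:k}=(h_1,\dots,h_k)$ and $\Lambda f=\int f\,d\Lambda$. We use the Donsker–Varadhan inequality, $\mathbb E_\rho\Psi\le D_{\rm KL}(\rho\|\rho')+\log\mathbb E_{\rho'}e^\Psi$.

**Lemma C.1.** Let $S$ be random and let $Q_S$ be a posterior depending on $S$, with $\bar\kappa=\mathbb E[\mathrm{KL}(Q_S)]<\infty$. Given $S$, draw $\omega\sim Q_S^{\otimes m}$ and $h_1,h_2,\ldots\sim Q_S$ independently. Let $S_s,S_{s+1},\dots$ be measurable functions of $(S,\omega)$. Put $Y_k=(\omega,S_s,\dots,S_k)$ and $Y_{s-1}=\omega$. Then
$$\sum_{k\ge s}\frac1k\,I(S_k;h_{1:k}\mid Y_{k-1})\le\bar\kappa .$$

*Proof.* Draw one more independent $h_0\sim Q_S$, and define $\iota(k,j)=I(h_0;Y_k,h_{1:j-1})$ for $k\ge s-1$ and $j\ge1$. This quantity is nondecreasing in $j$. Given $S$, the draw $h_0$ is independent of all other draws, so $0\le\iota(k,j)\le I(h_0;S)\le\bar\kappa$.

Apply the chain rule, and exchange $h_j$ with $h_0$ in the $j$-th term:
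$$I(S_k;h_{1:k}\mid Y_{k-1})=\sum_{j=1}^kI(S_k;h_0\mid Y_{k-1},h_{1:j-1})=\sum_{j=1}^k\big(\iota(k,j)-\iota(k-1,j)\big).$$
Let $b_k=\frac1k\sum_{j\le k}\iota(k-1,j)\in[0,\bar\kappa]$. Monotonicity in $j$ gives $\frac1k\sum_{j\le k}\iota(k,j)\le b_{k+1}$. The $k$-th term of the series is therefore at most $b_{k+1}-b_k$, and the sum telescopes. ∎

Now fix a measurable integer budget $N(\omega,z)\ge s$ and measurable real functions $F_k(\omega,h_{1:k},z)$. Write $F=F_N(\omega,h_{1:N},z)$ and
$$f_Q(z)=\mathbb E_Q\Big[\frac FN\Big],\qquad\tilde f_Q(z)=\mathbb E_Q\Big[\frac{e^F-1}N\Big].$$

**Lemma C.2.** Let $\Pi$ be the law of a Poisson point measure $S$ with finite intensity $\Lambda$. Define
$$G(S)=\sup_Q\Big\{Sf_Q-\Lambda\tilde f_Q-\Big(1+\frac ms\Big)\mathrm{KL}(Q)\Big\},$$
where the supremum is over those $Q$ for which
$$\mathcal T(S,Q)=S\,\mathbb E_Q\Big[\frac{|F|}N\Big]+\Lambda\,\mathbb E_Q\Big[\frac{|e^F-1|}N\Big]+\Big(1+\frac ms\Big)\mathrm{KL}(Q)$$
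is finite. Then $\mathbb E_\Pi\,e^{sG(S)}\le1$.

*Proof.* **Reduction.** Let $G_T$ be the supremum restricted to $\mathcal T(S,Q)\le T$, with $\sup\emptyset=-\infty$. By monotone convergence it suffices to treat $G_T$, and we may assume $\mathbb E_\Pi e^{sG_T}>0$.

A supremum of a Borel function over the sections of a Borel set is universally measurable. It also has a universally measurable $\epsilon$-optimal selector for each $\epsilon>0$ (Bertsekas & Shreve, 1978, Propositions 7.47 and 7.50). Let $Q_S$ be such a selector.

Let $\rho$ have density proportional to $e^{sG_T}$ with respect to $\Pi$. Since $|G_T|\le T$ wherever it is finite, $r=D_{\rm KL}(\rho\|\Pi)$ is finite, and
$$\log\mathbb E_\Pi e^{sG_T}=s\,\mathbb E_\rho G_T-r.\tag6$$
From now on $S\sim\rho$, and the draws and $\bar\kappa\le T$ are as in Lemma C.1.

**Splitting by budget.** Let $Z_k=\{z:N(\omega,z)=k\}$, and let $S_k$ be the restriction of $S$ to $Z_k$. Let $\Pi_k^\omega$ be the Poisson law with intensity $\Lambda|_{Z_k}$, and put
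$$d_k=\mathbb E\,D_{\rm KL}\big(\mathrm{law}(S_k\mid Y_{k-1})\,\|\,\Pi_k^\omega\big).$$
For fixed $\omega$, the restrictions of a sample from $\Pi$ to the disjoint sets $Z_k$ are independent, with laws $\Pi_k^\omega$. The chain rule and data processing therefore give
$$\sum_{k\ge s}d_k\le\mathbb E\,D_{\rm KL}\big(\mathrm{law}(S\mid\omega)\,\|\,\Pi\big)=r+I(S;\omega)\le r+m\bar\kappa.\tag7$$

**Change of measure.** Define
$$\Psi_k=\int F_k\,dS_k-\int_{Z_k}(e^{F_k}-1)\,d\Lambda .$$
For almost every $(\omega,h_{1:k})$, the second integral is finite. The Laplace functional of the Poisson process then shows that $e^{\Psi_k}$ has mean $1$ when $S_k\sim\Pi_k^\omega$. Applying Donsker–Varadhan conditionally on $(Y_{k-1},h_{1:k})$ gives
$$\mathbb E\Psi_k\le\mathbb E\,D_{\rm KL}\big(\mathrm{law}(S_k\mid Y_{k-1},h_{1:k})\,\|\,\Pi_k^\omega\big)=d_k+I(S_k;h_{1:k}\mid Y_{k-1}).$$

Divide by $k\ge s$ and sum. Fubini's theorem applies because $\mathcal T(S,Q_S)\le T$. By (7) and Lemma C.1,
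$$\mathbb E\big[Sf_{Q_S}-\Lambda\tilde f_{Q_S}\big]=\sum_{k\ge s}\frac{\mathbb E\Psi_k}k\le\frac{r+m\bar\kappa}s+\bar\kappa .$$
Hence $\mathbb E_\rho G_T\le r/s+\epsilon$. Insert this in (6) and let $\epsilon\to0$. ∎

**Lemma C.3.** Let $z_1,\dots,z_n$ be independent with laws $\Lambda_1,\dots,\Lambda_n$, and let $\Lambda=\sum_i\Lambda_i$. Suppose that for each $Q\in\mathcal Q$, the function $z\mapsto\mathbb E_Q[(|F|+|e^F-1|)/N]$ is finite and $\Lambda$-integrable. With probability at least $1-\delta$, every $Q\in\mathcal Q$ satisfies
$$\beta\sum_{i=1}^nf_Q(z_i)+(1-\beta)\Lambda f_Q-\Lambda\tilde f_Q\le\Big(1+\frac ms\Big)\mathrm{KL}(Q)+\frac1s\log\frac{C_n}\delta,\tag8$$
in each of the following cases:

1. $\beta=1-1/e$ and $C_n=1$;
2. the $z_i$ are identically distributed, $\beta=1$ and $C_n=e\sqrt n$;
3. $m=0$, $N\equiv s$, $\beta=1$ and $C_n=1$.

*Proof.* We may assume $\mathrm{KL}(Q)<\infty$.

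*Case 1.* Put $z_{i1}=z_i$. Draw $z_{i2},z_{i3},\ldots\sim\Lambda_i$ and $n_i\sim\mathrm{Poisson}(1)$, all independently. Then $S=\sum_i\sum_{j\le n_i}\delta_{z_{ij}}$ has law $\Pi$. Since $\Pr(n_i\ge1)=\beta$ and $\mathbb E(n_i-1)_+=1-\beta$,
$$\mathbb E[Sf_Q\mid z_{1:n}]=\beta\sum_if_Q(z_i)+(1-\beta)\Lambda f_Q .$$
By Lemma C.2 and Markov's inequality, $\mathbb E[e^{sG(S)}\mid z_{1:n}]\le1/\delta$ with probability at least $1-\delta$. On this event, Jensen's inequality gives (8) for every $Q$.

*Case 2.* The measure $\sum_i\delta_{z_i}$ has the law $\Pi$ conditioned on having $n$ points. That event has probability $e^{-n}n^n/n!\ge1/(e\sqrt n)$. Thus $\mathbb E\exp(sG(\sum_i\delta_{z_i}))\le e\sqrt n$, and Markov's inequality applies.

*Case 3.* For fixed $h_{1:s}$, the inequality $t\le e^{t-1}$ gives
$$\mathbb E\exp\Big(\sum_iF(z_i)-\Lambda(e^F-1)\Big)\le1 .$$
Integrate over $P^{\otimes s}$ and apply Markov's inequality. Then use Donsker–Varadhan with $D_{\rm KL}(Q^{\otimes s}\|P^{\otimes s})=s\,\mathrm{KL}(Q)$, and divide by $s$. ∎

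### C.2 Proof of Theorem 4.1

Let $R^\alpha(\pi|x)=\sum_a\pi(a|x)\pi_0(a|x)^{1-\alpha}c(x,a)$. Following Aouali et al. (2023), write $R(\pi_Q)-\hat R_n^\alpha(\pi_Q)=I_1+I_2+I_3$, where
$$I_1=R(\pi_Q)-\frac1n\sum_iR^1(\pi_Q|x_i),\qquad I_2=\frac1n\sum_i\big(R^1(\pi_Q|x_i)-R^\alpha(\pi_Q|x_i)\big),$$
$$I_3=\frac1n\sum_iR^\alpha(\pi_Q|x_i)-\hat R_n^\alpha(\pi_Q).$$

**The terms $I_1$ and $I_2$.** For a loss in $[0,1]$, the PAC-Bayes-kl inequality (Maurer, 2004; Germain et al., 2015) states the following. With probability at least $1-\delta'$, for every $Q$, the binary KL divergence between the empirical and true risks is at most $(\mathrm{KL}(Q)+\log(2\sqrt n/\delta'))/n$. Apply it to the loss $-c(x,h(x))$ with $\delta'=\delta/2$. Pinsker's inequality then gives $|I_1|\le\sqrt{\mathrm{kl}_1(Q)/(2n)}$. Since $|c|\le1$, we also have $|I_2|\le B_n^\alpha(\pi_Q)$.

**The term $I_3$.** Condition on the contexts, and let $\Lambda_i$ be the conditional law of $z_i$. Define
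$$g(z)=\frac{|c|}{\pi_0(a|x)^\alpha},\qquad u_Q=\pi_Q\,g,\qquad v_Q=J_Q\,g^2 .$$
Then
$$nI_3=\sum_iu_Q(z_i)-\Lambda u_Q,\qquad \sum_iv_Q(z_i)+\Lambda v_Q\le n\bar V_n^\alpha[J_Q].$$
Put $t=\lambda/\beta$. We apply Lemma C.3 twice at level $\delta/4$, using case 3 if the simulator is plain and case 1 otherwise. For both choices of $F$ below, $|F|/N$ and $|e^F-1|/N$ are at most $tMg$. The integrability condition therefore holds.

First take $F=\log(1+tNMg)$. Unbiasedness gives $\tilde f_Q=tu_Q$. The inequality $\log(1+y)\ge y-y^2/2$ for $y\ge0$ gives $f_Q\ge tu_Q-t^2v_Q/2$. Thus (8) implies
$$\beta t\,nI_3\le\mathrm{kl}_2(Q)+\frac{t^2}2\Big(\beta\sum_iv_Q(z_i)+(1-\beta)\Lambda v_Q\Big).$$

Next take $F=-tNMg$. Then $f_Q=-tu_Q$. The inequality $1-e^{-y}\ge y-y^2/2$ for $y\ge0$ gives $-\tilde f_Q\ge tu_Q-t^2v_Q/2$. Thus (8) implies
$$-\beta t\,nI_3\le\mathrm{kl}_2(Q)+\frac{t^2}2\Lambda v_Q .$$

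Since $\beta t=\lambda$, with probability at least $1-\delta/2$ every $Q\in\mathcal Q$ satisfies
$$|I_3|\le\frac{\mathrm{kl}_2(Q)}{n\lambda}+\frac\lambda{2\beta^2}\bar V_n^\alpha[J_Q].$$
A union bound proves the theorem. Inequality (3) follows because $11/(2(1-1/e)^2)<14$. ∎

### C.3 Proof of Theorem 4.2

Let $y=\lambda M|c|/\pi_0$, so that $\mathbb E\,\mathbb E_Q[y]=-\lambda R(\pi_Q)$. Apply Lemma C.3 to the i.i.d. sample at level $\delta/2$, with each of $F=\pm\log(1+Ny)$. Use case 2, or case 3 for a plain simulator. Integrability holds because $|F|/N$ and $|e^F-1|/N$ are at most $y$.

For the plus sign, $\sum_if_Q(z_i)=-n\lambda\tilde R_n^\lambda(Q)$ and $\Lambda\tilde f_Q=-n\lambda R(\pi_Q)$. This gives the left inequality.

For the minus sign, $\sum_if_Q(z_i)=n\lambda\tilde R_n^\lambda(Q)$ and
$$-\Lambda\tilde f_Q=n\,\mathbb E\,\mathbb E_Q\Big[y-\frac{Ny^2}{1+Ny}\Big]=-n\lambda R(\pi_Q)-n\lambda^2\tilde V_\lambda(Q).$$
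This gives the right inequality. ∎

### C.4 Proof of Corollary 4.3

We omit the argument $Q$. In each family we have $m\le2$ and $V\le W$, and Proposition 3.2 gives $\tilde V_\lambda\le C_0(sV+W)$ for an absolute constant $C_0$. Moreover, $|\mathcal G|\le n^2$ and $\log(2en^{5/2}/\delta)\le3L$.

Apply Theorem 4.2 with a union bound over $\mathcal G$, and write $\eta=\lambda s$. With probability at least $1-\delta$,
$$0\le U(Q)-R(\pi_Q)\le C_1\Big(\lambda W+\frac\kappa{n\lambda}+\eta V+\frac L{n\eta}\Big)$$
for every $Q\in\mathcal Q$ and all powers of two with $1/n\le\lambda\le\eta\le1$.

Since $U(Q)-R(\pi_Q)\le1$, we may assume $\kappa W\le n$ and $LV\le n$. Then $\min\{1,\sqrt{\kappa/(nW)}\}$ and $\min\{1,\sqrt{L/(nV)}\}$ lie in $[1/n,1]$. Round them up to powers of two $\lambda$ and $\eta'$. This gives
$$\lambda W+\frac\kappa{n\lambda}\le3\sqrt{\frac{\kappa W}n}+\frac\kappa n,\qquad \eta'V+\frac L{n\eta'}\le3\sqrt{\frac{LV}n}+\frac Ln .$$
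Take $\eta=\max(\lambda,\eta')$. Then $\eta V\le\lambda W+\eta'V$ and $1/\eta\le1/\eta'$, which proves the first claim. The second follows from $R(\pi_{\hat Q})\le U(\hat Q)\le U(Q)$. ∎

### C.5 Learning the Scale of a Gaussian Posterior

For $j\in\mathbb Z$, let $\sigma_j=\exp(j/(n\sqrt D))$. Apply the results for family (c) to each $\Sigma=\sigma_j^2I$ at level $\delta/(3(1+|j|)^2)$. These levels sum to less than $\delta$.

For every $\sigma>0$, some $j$ satisfies $|t|\le1/(2n\sqrt D)$, where $t=\log(\sigma/\sigma_j)$. Then
$$D_{\rm KL}\big(\mathcal N(\mu,\sigma^2I)\,\|\,\mathcal N(\mu,\sigma_j^2I)\big)=\frac D2(e^{2t}-1-2t)\le2Dt^2\le\frac1{2n^2}.$$
By Pinsker's inequality, the two risks differ by at most $1/(2n)$. The certificate at $(\mu,\sigma_j)$, widened by $1/(2n)$, is therefore valid at $(\mu,\sigma)$, simultaneously for all $\mu$ and $\sigma$.

## D. Proof of Theorem 6.1

**Posteriors.** For $u\in\{\pm1\}^k$, let $A_u\subset[2k]$ contain $2j-1$ if $u_j=1$ and $2j$ otherwise, for each $j\le k$. Obtain $Q_u$ from $P$ as follows.

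- **(a)** Condition on $h_\theta\in A_u$. Then $\mathrm{KL}(Q_u)=\log2$.
- **(b)** Give the coordinates in $A_u$ mean $2$. Then $\mathrm{KL}(Q_u)=2k$.
- **(c)** Give them mean $\sqrt{2/\log k}$. Then $\mathrm{KL}(Q_u)=k/\log k$.
- **(d)** Give them standard deviation $1+t$, where $t=1/\log k$. Then $\mathrm{KL}(Q_u)=k\big(t+t^2/2-\log(1+t)\big)\le k/\log^2k$.

Let $\mathcal Q_0=\{Q_u\}$. By symmetry, $\pi_{Q_u}(a)$ equals $(1+b)/K$ on $A_u$ and $(1-b)/K$ elsewhere, for some $b\in[-1,1]$ that does not depend on $u$. In particular, $w\le2$.

We claim that $b\ge3/4$ for large $k$, or equivalently that $\pi_{Q_u}(A_u)\ge7/8$. In (a), $b=1$. In (b), the law of large numbers and bounded convergence give
$$\pi_{Q_u}(A_u)=\mathbb E\left[\frac{\sum_{a\in A_u}e^{\theta_a}}{\sum_ae^{\theta_a}}\right]\longrightarrow\frac{e^2}{1+e^2}>\frac78 .$$

For (c) and (d), let $X,X'$ be independent maxima of $k$ standard normals, and put $r_k=\sqrt{2\log k}$. By the classical Gumbel limit for Gaussian maxima, $X/r_k\to1$ in probability and $r_k(X'-X)$ converges in law to a standard logistic variable. The probability $\pi_{Q_u}(A_u)$ equals $\Pr(r_k(X'-X)<2)$ in (c) and $\Pr(r_k(X'-X)<2X/r_k)$ in (d). Both tend to $e^2/(1+e^2)$, which proves the claim.

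**Environments.** Let $\epsilon=\sqrt{k/(128n)}$. In environment $v\in\{\pm1\}^k$, the reward $-c$ is Bernoulli with mean $\frac12+\epsilon$ on $A_v$ and $\frac12-\epsilon$ elsewhere. Then
$$R_v(\pi_{Q_u})=-\frac12-\epsilon b\,\frac{\langle u,v\rangle}k .$$
Let $\hat v$ minimize $u\mapsto\hat R(Q_u)$. If all estimation errors on $\mathcal Q_0$ are below $\epsilon b/4$, then $\langle\hat v,v\rangle>k/2$.

**Testing.** Draw $v$ uniformly. Comparing with the environment in which all means equal $\frac12$ gives
$$I(v;\hat v)\le n\,D_{\rm KL}\big(\mathrm{Bern}(\tfrac12+\epsilon)\,\|\,\mathrm{Bern}(\tfrac12)\big)\le4n\epsilon^2=\frac k{32}.$$
If $v$ and $\hat v$ were independent, Hoeffding's inequality would bound the probability of $\{\langle\hat v,v\rangle>k/2\}$ by $e^{-k/8}$. Data processing for the indicator of this event, as in Fano's inequality, gives
$$\Pr\big(\langle\hat v,v\rangle>k/2\big)\le\frac{k/32+\log2}{k/8}\le\frac12\qquad\text{for }k\ge23 .$$
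Hence, for some $v$, with probability at least $1/2$ the largest error is at least
$$\frac{\epsilon b}4\ge\frac3{16}\sqrt{\frac k{128\,n}}\ge\frac1{64}\sqrt{\frac kn}.\qquad∎$$
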